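# Sharp Penalty Thresholds for False Gene-Environment Interactions at Local Maxima of the Exponential Squared Objective

Claude

*Autonomous unpublished manuscript*

**Running title**: False G×E interactions at local maxima

## Abstract

Gene-environment (G×E) interactions for a contaminated survival outcome can be identified by maximizing a Lasso-penalized, Kaplan–Meier weighted exponential squared objective. This objective is not concave, and an algorithm may stop at a local maximum. We ask how large the penalty must be so that no local maximizer, anywhere in the parameter space, selects an irrelevant gene. The irrelevant genes are normally distributed. The survival times, censoring and contamination are arbitrary. With $n$ subjects, $p$ irrelevant genes and weights of order $1/n$, the usual order $(\log p/n)^{1/2}$ protects the global maximizers but not the local ones. If the environmental main effects are penalized, local maximizers can contain false interactions at a penalty of constant order. For local maximizers that respect the hierarchy between interactions and environmental main effects, the critical order is $(\log p/n)^{1/3}$. Without environmental variables it is $(\log p/n)^{2/5}$. All four orders are sharp. The last two hold for both marginal and joint analysis.

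## Introduction

The course of a cancer may depend on a gene in one way for smokers and in another for nonsmokers. Searches for such interactions involve thousands of genes and a few hundred survival times, many of which are censored and some of which are wrong. Robust estimation and marker selection therefore have to be carried out together.

Let $T$ be the log survival time, $X$ the vector of $q$ environmental (E) variables, and $Z_j$ the $j$th gene. Chai et al. (2015) regress $T$ on $(1,X,Z_j,Z_jX)$, one gene at a time. They combine the exponential squared loss studied by Wang et al. (2013), the Kaplan–Meier weights of Stute (1993), and the Lasso. The loss has a tuning parameter $\theta$, and the penalty has a tuning parameter $\lambda$. Solutions are computed on a grid of $(\lambda,\theta)$ values, and effects with nonzero estimates are reported.

There is a gap between the theory and the computation. The selection argument of Chai et al. treats the objective as concave. It is not, and their discussion of the algorithm acknowledges the risk of local maxima. A reported interaction could thus reflect only the place where the algorithm stopped.

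Local solutions of robust regression have been studied under several restrictions. Loh (2017) analyzed stationary points near the truth. Zhang et al. (2020) extended the exponential squared approach to joint G×E analysis, also under conditions imposed near the truth. Mei et al. (2018) proved uniqueness of the stationary point in a ball of fixed radius, for a class of symmetric errors. Montanari and Saeed (2026) studied the local minima of Tukey regression when the dimension is proportional to the sample size. The closest result is that of Zhang et al. (2019), which covers the exponential squared loss with the Lasso under contamination. It locates all stationary points within a ball of fixed radius. Both its penalty and its error bound contain a term proportional to the contamination fraction, and it does not exclude false selections.

This study determines the order of the penalty at which false selections disappear from all local maximizers. We assume more than Zhang et al. (2019) about the irrelevant genes, which are normal and independent of the contamination. In return, we need no constraint on the coefficients, no model for the outcome, and no limit on the amount of contamination. The conclusion is that the irrelevant coefficients are exactly zero. The lower bounds show that, in this generality, the familiar square root order no longer suffices.

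## Identification at local maximizers

### Data and model settings

For subject $i$, let $y_i$ be the recorded log time, $\omega_i$ its Kaplan–Meier weight, and $\mathbf x_i=(1,X_{i1},\ldots,X_{iq})^\top$. Let $z_{i1},\ldots,z_{ip}$ be the measurements of the *irrelevant* genes, that is, genes independent of the rest of the data. In a joint analysis, let $\mathbf v_i\in\mathbb R^m$ collect the other genes and their interactions. The analyst does not know this division.

Write $\mathbf a=(a_0,\ldots,a_q)^\top$ for the intercept and E main effects. Write $\mathbf b_j=(\beta_j,\gamma_{j1},\ldots,\gamma_{jq})^\top$ for the effects of gene $j$, with entries indexed by $l=0,\ldots,q$. The *joint* objective is

$$
L=\sum_{i=1}^n\omega_i\exp\Big\{-\frac1\theta\Big(y_i-\mathbf a^\top\mathbf x_i-\mathbf c^\top\mathbf v_i-\sum_{j=1}^p z_{ij}\mathbf b_j^\top\mathbf x_i\Big)^2\Big\}-\sum_{l=0}^q\mu_l|a_l|-\lambda\|\mathbf c\|_1-\lambda\sum_{j=1}^p\|\mathbf b_j\|_1 .
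$$

Each $\mu_l$ is either $0$ or $\lambda$. Denote the first sum by $Q$. The *marginal* objective for gene $j$ omits $\mathbf v_i$ and all other genes. The objective of Chai et al. is the marginal one with every $\mu_l=\lambda$. Gene $j$ is *selected* if $\mathbf b_j\ne\mathbf 0$.

Censoring enters our bounds only through the observable quantity

$$N=1/\max_i\omega_i .$$

Without censoring, $N=n$. In general, $N$ is at least of order $n$ when the estimated censoring survival function is bounded away from zero at the event times.

### Penalty thresholds

**Hierarchy** Call a solution *hierarchical* if, whenever some $b_{jl}\neq0$, the coefficient $a_l$ is nonzero or unpenalized. This is the environmental half of the usual hierarchy between main effects and interactions (Bien et al., 2013). It is automatic when the intercept and E main effects are left unpenalized. An interaction need not be accompanied by the main effect of its gene.

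**Critical penalty** The product $\lambda\sqrt\theta$ does not depend on the units of $y$. For a class of solutions, the critical penalty is the supremum of $\lambda\sqrt\theta$ over the pairs $(\lambda,\theta)$ at which some solution in the class selects an irrelevant gene. Suppose that $p\ge n$, $\log p=o(n)$ and $N\asymp n$. For marginal analysis, Theorems 1–3 in the Appendix give the following worst-case orders over the outcomes and E variables.

| Class of solutions | Critical penalty |
|---|---|
| Global maximizers | $(\log p/n)^{1/2}$ |
| Hierarchical local maximizers, $q=0$ | $(\log p/n)^{2/5}$ |
| Hierarchical local maximizers, $q\ge1$ | $(\log p/n)^{1/3}$ |
| All local maximizers, $q\ge1$, E main effects penalized | $1$ |

The two middle rows also hold for joint analysis when $m\log n=O(\log p)$. For larger $m$, the upper bounds hold with $\log p+m\log n$ in place of $\log p$, as long as this sum is at most $n$.

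**Rationale** The exponents have the following informal explanation. Take one gene, set $\theta=1$, and let $\rho=\|\mathbf b_j\|_1$. At a false solution, $Q$ must increase at rate $\lambda$ as $\mathbf b_j$ is lengthened, in order to balance the penalty. By Stein's (1981) identity, the expected objective then has positive curvature of order $\lambda/\rho$ in a direction of $\mathbf a$. The same link between scale and curvature underlies the heat equation in scale-space theory (Koenderink, 1984).

At a nonhierarchical solution, the corner of the Lasso can block this direction. At a hierarchical local maximum, the curvature must instead be cancelled by sampling noise, which has order $\{\log p/(n\rho)\}^{1/2}$. This requires $\rho\gtrsim n\lambda^2/\log p$. On the other hand, the loss redescends, so it can balance the penalty only if $\rho\lesssim1/\lambda$. When $q=0$, this improves to $\rho\lesssim\lambda^{-1/2}$. The two requirements on $\rho$ conflict above the stated thresholds. For $q=0$ the balance resembles the one behind the $n^{-1/5}$ bandwidth at which kernel density estimates acquire spurious modes (Mammen et al., 1992).

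### Computation

The upper bounds for hierarchical solutions use only two properties. The objective is stationary along each nonzero $\mathbf b_j$, and

$$\mathbf b_j^\top(\nabla^2_{\mathbf a}Q)\,\mathbf b_j\le0 .$$

The second property involves a $(q+1)\times(q+1)$ matrix and can be checked on the output of any algorithm. The bounds hold simultaneously for all $(\lambda,\theta)$, so they allow arbitrary starting values, warm starts and data-driven tuning.

Normality can be arranged with the randomized normal scores of Bell and Doksum (1965). Break ties at random, and replace the measurement of rank $i$ by the $i$th order statistic of a fresh standard normal sample. An irrelevant gene with independent and identically distributed measurements then becomes exactly normal. The transformation also changes the coding of the relevant genes.

## Analysis of four constructed datasets

The lower bounds are attained by the following uncensored datasets. Here $n$ is a multiple of 48, and $R$ is a large number chosen in the proof. Within each group, all combinations of signs are equally frequent.

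- **Dataset I** ($q=0$). All subjects have $y=\pm1/2$.
- **Dataset II** ($q=0$). All subjects have $y=\pm2R$.
- **Dataset III** ($q=1$). Half of the subjects have $(X,y)=(0,0)$, a quarter have $(\pm1/R,\pm2)$, and a quarter have $(1,\pm2R)$.
- **Dataset IV** ($q=1$). Two thirds of the subjects have $(X,y)=(0,0)$, and one third have $(\pm1,\pm2)$.

The two signs of $y$ can be read as two unrecorded disease subtypes. Large outcomes are not essential, because dividing $y$ by $R$ and $\theta$ by $R^2$ gives an equivalent problem at the same $\lambda\sqrt\theta$.

In Dataset IV, with the E main effect penalized, every irrelevant gene has a local maximizer with an interaction larger than 1. This persists for a small fixed penalty as $n$ grows. In Datasets II and III, a false local maximizer arises when the measurements of a gene happen to cluster slightly near $\pm2$. This is unlikely for a given gene, but among $p$ genes it happens many times.

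## Discussion

The penalty needed to protect every local maximizer is of larger order than that needed for the global one. Leaving the intercept and E main effects unpenalized reduces it from a constant to a quantity that vanishes when $\log(np)=o(N)$. The hierarchy is usually motivated by interpretation or power. Here it also removes false local solutions.

The results have limits. They concern false selections, and a local maximizer can still miss a true interaction. The constants are not calibrated for small samples. The orders are worst-case orders, and Remark 2 gives a better bound for well-spread E variables. In joint analysis we assume mutually independent irrelevant genes, and we do not prove that the term $m\log n$ is necessary.

Some distributional assumption on the genes is needed. For $q=0$, with independent balanced $z=\pm1$ and $y=\pm2$, the expected objective at $\theta=1$ has a strict local maximum near $(a_0,\beta)=(0,2)$. It survives every sufficiently small penalty.

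# Appendix

## Threshold properties

We use the following conditions.

**C1.** $n\ge2$. The weights are nonnegative, not all zero, and satisfy $\sum_i\omega_i\le1$. Also $\|\mathbf x_i\|_\infty\le1$.

**C2.** For each $j$, the vector $(z_{1j},\ldots,z_{nj})$ is standard normal and independent of $\{(y_i,\omega_i,\mathbf x_i)\}_{i\le n}$.

**C3.** The $np$ variables $z_{ij}$ are independent standard normals, jointly independent of $\{(y_i,\omega_i,\mathbf x_i,\mathbf v_i)\}_{i\le n}$.

**Remark 1.** Kaplan–Meier weights satisfy C1 as soon as one event is recorded. Under C2, the irrelevant genes may depend on one another in any way. Censoring and contamination may depend on the survival times, the E variables and the relevant genes.

Throughout, $C$ denotes a positive constant that depends at most on $q$ and may change between occurrences. Let $\chi=2/5$ if $q=0$ and $\chi=1/3$ if $q\ge1$. For $\alpha\in(0,1)$, put

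$$
d=\frac{\log(np/\alpha)}{N},\qquad d_k=d+\frac{m\log n}{kN}.
$$

**Theorem 1** (joint analysis). *Under C1 and C3, the following holds with probability at least $1-\alpha$, simultaneously for all $\lambda,\theta>0$. If a hierarchical local maximizer of $L$ selects exactly $k\ge1$ irrelevant genes, then*

$$\lambda\sqrt\theta\le C\max(d_k^{1/2},d_k^{\chi}).$$

*In particular, if $d_1\le1$ and $\lambda\sqrt\theta>Cd_1^\chi$, no hierarchical local maximizer selects an irrelevant gene.*

**Theorem 2** (marginal analysis). *Under C1 and C2, the following holds with probability at least $1-\alpha$, simultaneously for all $j$ and all $\lambda,\theta>0$. Let $(\mathbf a,\mathbf b_j)$ be a local maximizer of the $j$th marginal objective with $\mathbf b_j\ne\mathbf0$.*

*(a) If it is hierarchical, then $\lambda\sqrt\theta\le C\max(d^{1/2},d^\chi)$.*

*(b) If it is a global maximizer, then $\lambda\sqrt\theta\le Cd^{1/2}$.*

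*(c) In every case, $\lambda\sqrt\theta\le1+Cd^{1/2}$.*

**Theorem 3** (sharpness). *Assume C3, with $\theta=1$, $\omega_i=1/n$ and $m=0$. Let $n,p\to\infty$ with $\log p=o(n)$. There is an absolute constant $c_1>0$ such that each of the following holds with probability tending to one.*

*(a) In Dataset I with $\mu_0=0$, for every $0<\lambda\le c_1(\log p/n)^{1/2}$, some gene is selected by every global maximizer of its marginal objective.*

*(b) In Datasets II and III with all $\mu_l=0$, for suitable nonrandom $R$ and $\lambda\ge c_1(\log p/n)^\chi$, at least $\sqrt p/8$ genes are selected by a local maximizer of their marginal objective. In Dataset III, these maximizers have $\gamma_{j1}\neq0$. Each of them, extended by zeros, is also a local maximizer of the joint objective.*

*(c) In Dataset IV with $\mu_1=\lambda$ and either choice of $\mu_0$, for every $\lambda$ with $C\{\log(np)/n\}^{1/2}\le\lambda\le1/200$, every marginal objective has a local maximizer with $a_1=0$ and $1<\gamma_{j1}<3$.*

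The proofs need some notation and two lemmas. Condition on all $(y_i,\omega_i,\mathbf x_i,\mathbf v_i)$. Let $K(u)=e^{-u^2}$, so that $|K'|\le1$, $|K''|\le2$ and $\int|K''|\le4$. For $W\sim N(0,1)$,

$$
h(u,s):=E\,K(u+sW)=(1+2s^2)^{-1/2}\exp\{-u^2/(1+2s^2)\}.
$$

Differentiating twice in $u$ gives $|EK''(u+sW)|\le2(1+2s^2)^{-3/2}$. Hence, for $s>0$,

$$
s^2\,|EK''(u+sW)|\le\min(1,1/s),\qquad E|K''(u+sW)|\le2/s. \tag{1}
$$

The second inequality follows by bounding the density of $sW$.

For independent random vectors $\psi_1,\ldots,\psi_n$, write $P_nf=\sum_i\omega_if(\psi_i)$ and $Pf=EP_nf$. Sets are identified with their indicators. When $f$ depends on fitted coefficients, $Pf$ is computed with the coefficients held fixed. All classes used below have Borel parametrizations by Euclidean sets, so the suprema are measurable after completion.

The first lemma is a weighted form of Vapnik's relative deviation inequality (see Anthony and Shawe-Taylor, 1993).

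**Lemma 1.** *Suppose that a class of sets picks out at most $M$ subsets from any $2n$ points. For $\ell\ge1$, with probability at least $1-4Me^{-\ell}$, every set $A$ in the class satisfies*

$$|\sqrt{P_nA}-\sqrt{PA}|\le\sqrt{8\ell/N}.$$

*Proof.* Form $P_n'$ from independent copies $\psi_i'$. Swap each pair $(\psi_i,\psi_i')$ with probability $1/2$, and apply Hoeffding's inequality conditionally on the pairs. Since $\omega_i^2\le\omega_i/N$, with probability at least $1-2Me^{-\ell}$ all $A$ satisfy

$$|P_nA-P_n'A|\le\{2\ell(P_nA+P_n'A)/N\}^{1/2}.$$

This implies $|\sqrt{P_nA}-\sqrt{P_n'A}|\le\sqrt{2\ell/N}$.

For fixed $A$ with $PA>0$,

$$E(\sqrt{P_n'A}-\sqrt{PA})^2\le\operatorname{Var}(P_n'A)/PA\le1/N.$$

Thus $|\sqrt{P_n'A}-\sqrt{PA}|\le\sqrt{2/N}$ with probability at least $1/2$, and this is trivial if $PA=0$. If some $A$ violates the lemma, the bound comparing $P_n$ and $P_n'$ therefore fails with conditional probability at least $1/2$. ∎

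For a set $J$ of $k$ genes, take $\psi_i=(y_i,\mathbf x_i,\mathbf v_i,(z_{ij}\mathbf x_i)_{j\in J})$.

**Lemma 2.** *Under C1 and C3, the following holds with probability at least $1-\alpha$. Let $J$ be any set of $k\ge1$ genes, let $r$ be any linear function of $\psi$, and put $\varepsilon=kd_k$.*

*(a) If $\|\mathbf e\|_1\le1$ and $f$ is $(\mathbf e^\top\mathbf x)K'(r)$ or $(\mathbf e^\top\mathbf x)^2K''(r)$, then*

$$|(P_n-P)f|\le C\big(\sqrt{\varepsilon P|f|}+\varepsilon\big).$$

*(b) If $g=k^{-1/2}\sum_{j\in J}z_j\mathbf e_j^\top\mathbf x$ with all $\|\mathbf e_j\|_1\le1$, then*

$$|(P_n-P)\{gK'(r)\}|\le C\sqrt\varepsilon.$$

*Proof.* Fix $J$. The vector $\psi$ has dimension $D=1+m+(q+1)(k+1)$ and contains a constant coordinate. By Sauer's lemma, Boolean combinations of six half-spaces pick out at most $2^{64}(2n+1)^{6D}$ subsets from $2n$ such vectors. Take $\ell=CN\varepsilon$ with $C$ large. By Lemma 1, outside an event of probability $\alpha(2p)^{-k}/2$, all these sets satisfy

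$$|(P_n-P)A|\le C(\sqrt{\varepsilon PA}+\varepsilon). \tag{2}$$

Let $G$ be the $n\times k$ matrix with entries $\sqrt{\omega_i}z_{ij}$, $j\in J$. For a unit vector $\mathbf u$, the norm $\|G\mathbf u\|_2$ has mean at most 1 and is an $N^{-1/2}$-Lipschitz function of a standard normal vector. Gaussian concentration and a $1/2$-net of size $5^k$ give

$$\|G\|_{\rm op}\le2(1+\sqrt{2\ell/N}), \tag{3}$$

outside an event of probability $5^ke^{-\ell}\le\alpha(2p)^{-k}/2$. Summing over the at most $p^k$ sets $J$ and over $k$, we may assume (2) and (3) for every $J$.

For (a), split each factor of $f$ into its positive and negative parts. Each resulting product has the form

$$f_1f_2=\int_0^1\!\!\int_0^2 1\{f_1>t,\ f_2>u\}\,du\,dt .$$

The superlevel sets of the positive and negative parts of $K'$ and $K''$ are unions of at most two intervals. The sets in the integral are therefore Boolean combinations of six half-spaces. Integrating (2) and applying the Cauchy–Schwarz inequality proves (a).

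For (b), each $g(\psi_i)$ is centered normal with variance at most 1. Thus $Pg^2\le1$ and $P\{|g|>t\}\le2e^{-t^2/2}$. Expanding $g$ over the $q+1$ coordinates of $\mathbf x$ and using (3),

$$P_ng^2\le(q+1)^2\|G\|_{\rm op}^2\le C(1+\varepsilon).$$

If $\varepsilon>1$, the Cauchy–Schwarz inequality proves (b). Otherwise, clip $g$ at $\pm\varepsilon^{-1/2}$. The discarded part is at most $\sqrt\varepsilon g^2$ in absolute value, so it contributes at most $C\sqrt\varepsilon$. By the same integral representation and (2), the clipped part contributes at most

$$C\int_0^{\varepsilon^{-1/2}}\big(\sqrt\varepsilon\,e^{-t^2/4}+\varepsilon\big)\,dt\le C\sqrt\varepsilon .\qquad∎$$

**Proof of Theorem 1**

Work on the event of Lemma 2. Dividing $y$ and all coefficients by $\sqrt\theta$ replaces $(\lambda,\theta)$ by $(\lambda\sqrt\theta,1)$. The residual remains linear in $\psi$, so the same event covers every $\theta$. We may therefore take $\theta=1$.

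Consider a hierarchical local maximizer with residual $r$. Let $J$ be its set of $k$ selected irrelevant genes. Put

$$\rho_j=\|\mathbf b_j\|_1,\qquad\mathbf e_j=\mathbf b_j/\rho_j,\qquad s_i^2=\sum_{j\in J}(\mathbf b_j^\top\mathbf x_i)^2,\qquad f_j=(\mathbf e_j^\top\mathbf x)^2K''(r).$$

Along $\mathbf b_j+t\mathbf e_j$, the penalty has derivative $\lambda$ at $t=0$. Along $\mathbf a+t\mathbf e_j$, it is affine near $t=0$ by the hierarchy. The first and second order conditions in these two directions give

$$-P_n\{z_j(\mathbf e_j^\top\mathbf x)K'(r)\}=\lambda,\qquad P_nf_j\le0,\qquad j\in J. \tag{4}$$

For fixed coefficients, the $i$th residual $r_i$ is normal with variance $s_i^2$. Stein's identity gives $-E\{z_{ij}K'(r_i)\}=(\mathbf b_j^\top\mathbf x_i)EK''(r_i)$. Hence

$$-P\{z_j(\mathbf e_j^\top\mathbf x)K'(r)\}=\rho_jPf_j, \tag{5}$$

and the left side is at most 1 in absolute value.

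*Step 1. At least half of the selected genes have positive expected curvature.* Let $J_0=\{j\in J:\rho_jPf_j\ge\lambda/2\}$. Apply Lemma 2(b), with $\mathbf e_j$ replaced by zero in $g$ for $j\in J_0$. By (4) and (5),

$$\frac\lambda2|J\setminus J_0|\le\sum_{j\in J\setminus J_0}(\lambda-\rho_jPf_j)\le\sqrt k\cdot C\sqrt{kd_k}=Ck\sqrt{d_k}.$$

If $\lambda\le4C\sqrt{d_k}$, there is nothing to prove. Otherwise $|J_0|\ge k/2$. In particular $J_0$ is nonempty, so (5) gives $\lambda\le2$.

*Step 2. One of these genes has a small coefficient.* For $j\in J_0$ we have $\lambda\rho_j/2\le P\{(\mathbf b_j^\top\mathbf x)^2K''(r)\}$. Let $\rho=\min_{j\in J_0}\rho_j$. Summing over $J_0$ and using (1),

$$\frac{\lambda k\rho}{4}\le\sum_i\omega_is_i^2|EK''(r_i)|\le\sum_i\omega_i\min(1,1/s_i)\le1. \tag{6}$$

*Step 3. Sampling noise must cancel its curvature.* Take $j\in J_0$ with $\rho_j=\rho$. By (4) and Lemma 2(a),

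$$\frac{\lambda}{2\rho}\le(P-P_n)f_j\le C\Big(\sqrt{kd_kP|f_j|}+kd_k\Big). \tag{7}$$

Since $s_i\ge\rho|\mathbf e_j^\top\mathbf x_i|$ and $|\mathbf e_j^\top\mathbf x_i|\le1$, (1) gives $P|f_j|\le2/\rho$. Thus $\lambda\le C(\sqrt{k\rho d_k}+k\rho d_k)$. As $\lambda\le2$, it follows that

$$\lambda^2\le Ck\rho d_k. \tag{8}$$

By (6), $k\rho\le4/\lambda$. Therefore $\lambda^3\le Cd_k$, which proves the theorem for $q\ge1$.

*Step 4. The case $q=0$.* Now all $s_i$ equal one number $s\ge\rho\sqrt{k/2}$. Put $\sigma=\rho\sqrt k$. From (6), $\lambda\sigma/4\le1/s\le\sqrt2/\sigma$, so $\lambda\sigma^2\le4\sqrt2$. From (1), $P|f_j|\le2/s$. Hence (7) gives

$$\lambda\le C\big(\sqrt{\sigma d_k}+k\rho d_k\big)\le C\big(\lambda^{-1/4}d_k^{1/2}+d_k/\lambda\big).$$

Either $\lambda\le Cd_k^{2/5}$ or $\lambda\le Cd_k^{1/2}$. ∎

**Proof of Theorem 2**

Apply Lemma 2 to each gene alone, with $m=0$ and failure probability $\alpha/p$. Then $k=1$ and $\varepsilon=d$. Work on the intersection of these events and rescale to $\theta=1$. Part (a) follows from the proof of Theorem 1. Part (c) follows from (5), Lemma 2(b), and the first identity in (4), which does not use the hierarchy.

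For (b), drop the subscript $j$ and let $\rho=\|\mathbf b\|_1$. Let $\bar Q$ be the expectation of $Q$ at fixed coefficients. By linearity of expectation,

$$\bar Q(\mathbf a,\mathbf b)=E_W\,Q(\mathbf a+W\mathbf b,\mathbf 0).$$

The functions $Q$ and $\bar Q$ agree at $\mathbf b=\mathbf 0$. Integrating Lemma 2(b) along the segment from $\mathbf 0$ to $\mathbf b$ gives $Q(\mathbf a,\mathbf b)\le\bar Q(\mathbf a,\mathbf b)+C\rho\sqrt d$. Replacing $\mathbf a$ by $\mathbf a+W\mathbf b$ increases its penalty by at most $\lambda\rho|W|$. Therefore

$$L(\mathbf a,\mathbf b)\le E_W\,L(\mathbf a+W\mathbf b,\mathbf0)+\rho\big\{C\sqrt d-\lambda(1-\sqrt{2/\pi})\big\}.$$

At a global maximizer with $\rho>0$, the expression in braces must be nonnegative. ∎

**Remark 2.** Suppose that, for some $\nu\in[0,1]$,

$$\sum_i\omega_i\min\{1,(\rho|\mathbf e^\top\mathbf x_i|)^{-1}\}\le C\rho^{-\nu}\quad\text{whenever }\|\mathbf e\|_1=1\text{ and }0<\rho\le\sqrt N .$$

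If $\lambda>C\sqrt d$, then (6) gives $\rho\le\sqrt N$ and hence $\lambda\rho^{1+\nu}\le C$. Together with (8), this gives Theorem 2(a) with exponent $(1+\nu)/(3+2\nu)$ in place of $\chi$. This exponent runs from $1/3$ to $2/5$.

**Proof of Theorem 3**

We omit the gene subscript when only one gene is involved, and write $\gamma$ for the interaction.

*Part (a).* A global maximizer exists, because $L(0,0)>0$ and $\limsup L\le0$ at infinity. The function $L(a_0,0)=e^{-1/4-a_0^2}\cosh a_0$ is maximized at $a_0=0$. If some global maximizer has $\beta=0$, then $(0,0)$ is a global maximizer, and so $|\partial_\beta Q(0,0)|\le\lambda$. Across genes these derivatives are independent $N(0,e^{-1/2}/n)$ variables. Their largest absolute value exceeds $e^{-1/4}\sqrt{\log p/n}$ with probability tending to one.

*A function used in parts (b) and (c).* Write $\xi=(a_0,\beta)$, let $|\cdot|$ be the Euclidean norm, and define

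$$\Phi(\xi,t,s)=\tfrac12h(a_0,\beta)+\tfrac1{16}\sum_{x=\pm1}\sum_{y=\pm2}h(a_0+xt-y,\ \beta+xs).$$

Since $h$ is even in each argument,

$$\Phi(0,0,s)=\tfrac12+\tfrac14h(2,s),\qquad\nabla_\xi\Phi(0,0,s)=0,\qquad\partial_t\Phi(0,0,s)=0. \tag{9}$$

The Hessian of $h$ equals $-2I$ at the origin. It has norm at most 2 everywhere, because $|K''|\le2$. Hence $\Phi$ has bounded second derivatives, and there is $c_0\in(0,1)$ such that

$$\nabla_\xi^2\Phi\preceq-\tfrac14I\quad\text{for }|\xi|\le c_0\text{ and all }t,s. \tag{10}$$

*Part (b).* Let $\tau=3$ for Dataset II and $\tau=2$ for Dataset III. Put $\eta=AR^{-\tau}$, where the absolute constant $A$ is chosen below.

Consider one gene under the following *tilted* law. For subjects with $y_i=\pm2R$, draw $z_i$ from

$$(1-\eta)N(0,1)+\eta N(\pm2,R^{-2}),$$

with the sign of $y_i$. The other measurements remain standard normal, and all are independent. For $R\ge1$, the $\chi^2$ divergence of one tilted measurement from $N(0,1)$ is at most

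$$\frac{\eta^2R}{\sqrt{2\pi}}\int\exp\{-u^2+(2+u/R)^2/2\}\,du\le C_2\eta^2R,$$

where $C_2$ is absolute. Choose $R$ so that

$$C_2n\eta^2R=\tfrac12\log p,\qquad\text{that is,}\qquad R^{2\tau-1}=2C_2A^2n/\log p. \tag{11}$$

Then $R\to\infty$ and $\eta\to0$. The likelihood ratio of the whole sample has second moment at most $\sqrt p$. By the Cauchy–Schwarz inequality, an event of tilted probability at least $1/2$ has true probability at least $p^{-1/2}/4$. We show that a false local maximizer exists with tilted probability tending to one.

Write the residual of a subject with $y_i=\pm2R$ as $y_i-w_1-(R+w_2)z_i$. Thus $w=(a_0,\beta-R)$ in Dataset II, and $w=(a_0+a_1,\beta+\gamma-R)$ in Dataset III. Restrict to $|w|\le1$. Under the tilted law, the average of $K$ over these subjects has expectation $(1-\eta)F(w)+\eta B(w)$, where

$$F(w)=\tfrac12\sum_\pm h(w_1\pm2R,\ R+w_2),\qquad B(w)=\tfrac12\sum_\pm h(w_1\pm2w_2,\ 1+w_2/R).$$

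The formula for $h$ shows that $RF(w)$ is a smooth function of $(w/R,R^{-2})$ near zero. Differentiation gives

$$\partial_1F(0)=0,\qquad\partial_2F(0)=\{3e^{-2}/\sqrt2+o(1)\}R^{-2},\qquad\|\nabla^2F(w)\|\le CR^{-3}. \tag{12}$$

If $|w|=1$, at least one of $|w_1\pm2w_2|$ is 1 or larger. Since $h(u,1)=3^{-1/2}e^{-u^2/3}$ and $(1-e^{-1/3})/(2\sqrt3)>1/20$, for large $R$ we have

$$B(w)-B(0)\le-1/20\qquad\text{when }|w|=1. \tag{13}$$

Next we bound the sampling error. For these subjects, $K$ of the residual and its $w$-derivatives of order at most two have the form $\pm z^lK^{(l')}(r)$. Each has second moment $O(1/R)$. Indeed, under the standard normal component, $z^{2l}$ times the density is bounded, and changing variables from $z$ to $r$ gives the factor $1/(R+w_2)$. The other component contributes $O(\eta)$. Sobolev's inequality on the unit disc bounds the supremum of a function by the $L^2$ norms of its derivatives of order at most two. Taking expectations shows that the sampling error of this group is, uniformly in $|w|\le1$,

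$$O_P\{(nR)^{-1/2}\}=o_P(\eta). \tag{14}$$

The last equality uses (11) and $p\to\infty$.

For Dataset II, take $\lambda=(1-\eta)\partial_2F(0)\asymp R^{-2}$. The penalty cancels the linear term of $(1-\eta)F$. By (12)–(14), uniformly on $|w|=1$,

$$L(w)-L(0)\le CR^{-3}-\eta/20+o_P(\eta).$$

The constant $C$ does not depend on $A$. For $A>20C$, the right side is negative with probability tending to one. Then $L$ has a local maximizer inside the disc, with $\beta>R-1$.

For Dataset III, use the coordinates $(\xi,w)$ on the domain $|\xi|\le c_0$, $|w|\le1$. Put

$$t=\frac{a_1}R=\frac{w_1-a_0}{R},\qquad s=\frac\gamma R=1+\frac{w_2-\beta}{R},$$

so that $|t|\le2/R$ and $|s-1|\le2/R$. The first two groups contribute $\Phi(\xi,t,s)$ to the expectation of $Q$. Since $\partial_sh(2,1)=\frac{10}9h(2,1)>0$, we can take

$$\lambda=\frac{\partial_sh(2,1)}{4R}\asymp R^{-1}.$$

Taylor's formula with (9) and (10) gives

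$$\Phi(\xi,t,s)-\Phi(0,0,1)\le\lambda(\gamma-R)-|\xi|^2/8+C|\xi|/R+C/R^2 .$$

The penalty exceeds its value at the center by at least $\lambda(\gamma-R)$, which cancels the first term.

The sampling error of the first two groups, as a function of $(\xi,t,s)$ on a fixed ball, has gradient uniformly $O_P(n^{-1/2})$. This again follows from Sobolev's inequality, since all derivatives of the summands up to order four have bounded second moments. The increment of this error from the center is therefore $O_P(n^{-1/2})(|\xi|+1/R)$. By (11), $R^2=o(n)$. By (12), $|F(w)-F(0)|\le CR^{-2}$. Absorbing the terms linear in $|\xi|$ and using (14), we obtain, uniformly on the domain,

$$L(\xi,w)-L(0,0)\le-|\xi|^2/16+CR^{-2}+\tfrac14\eta\{B(w)-B(0)\}+o_P(\eta).$$

Again $C$ does not depend on $A$. On $|\xi|=c_0$, the right side is $-c_0^2/16+o_P(1)$. On $|w|=1$, it is at most $CR^{-2}-\eta/80+o_P(\eta)$ by (13). For $A>80C$, it is negative on the whole boundary with probability tending to one. Then $L$ has an interior local maximizer, with $\gamma>R-2$.

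In both datasets, (11) gives

$$\lambda\asymp R^{1-\tau}\asymp(\log p/n)^{(\tau-1)/(2\tau-1)}=(\log p/n)^\chi .$$

Under the true law, each gene independently has such a local maximizer with probability at least $p^{-1/2}/4$. By Chebyshev's inequality, at least $\sqrt p/8$ genes have one, with probability tending to one.

For the joint objective, choose one such maximizer for each of these genes $j$, measurably as a function of that gene alone, and extend it by zeros. Given gene $j$, each derivative $\partial Q/\partial b_{j'l}$ with $j'\ne j$ is centered normal with variance at most $1/n$. There are at most $2p^2$ such derivatives in all. With probability tending to one, all are at most $\sqrt{6\log p/n}<\lambda$ in absolute value. By continuity, they stay below $\lambda$ in absolute value in a neighborhood of the extended point. In that neighborhood, setting the coefficients of the other genes to zero cannot decrease $L$. The extended point is thus a joint local maximizer.

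*Part (c).* In Dataset IV, put $t=a_1$ and $s=\gamma$. The expectation of $Q$ is $\frac43\Phi$. Apply Lemma 2 to each gene with failure probability $1/(np)$. For large $n$, with probability at least $1-1/n$,

$$|\nabla Q-\tfrac43\nabla\Phi|\le\kappa:=C\sqrt{\log(np)/n}$$

for all genes and all coefficients. Note that $\kappa\to0$.

Maximize $L$ over the compact set $|\xi|\le c_0$, $t=0$, $1\le s\le3$. By (9) and (10),

$$L(\xi,0,s)-L(0,0,s)\le-|\xi|^2/6+\kappa|\xi|\le\tfrac32\kappa^2 .$$

The first inequality shows that the maximizer has $|\xi|\le6\kappa<c_0$. We have $h(2,2)>0.213$, $h(2,1)<0.153$ and $h(2,3)<0.186$. Hence, for $s\in\{1,3\}$, $\lambda\le1/200$ and large $n$,

$$L(0,0,2)-L(0,0,s)\ge0.009-\kappa-\lambda>\tfrac32\kappa^2 .$$

The maximizer therefore has $1<s<3$, and it is a local maximizer within the hyperplane $t=0$.

By (9) and the bounded second derivatives of $\Phi$, at this point $|\partial_tQ|\le\kappa+C|\xi|\le C\kappa$. This is strictly less than $\lambda=\mu_1$ when the constant in the statement is large enough. By continuity, $L(\xi,t,s)\le L(\xi,0,s)$ in a neighborhood. The point is thus a local maximizer in the full parameter space. ∎
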